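\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\mathrm d}
\newcommand{\tv}{\mathrm d_{\mathrm{TV}}}
\newcommand{\mic}{\mathcal L_{\mathrm{mic}}}
\newcommand{\mac}{\mathcal L_{\mathrm{mac}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Dom}{Dom}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Sharp coarse-graining estimates for killed diffusions conditioned on survival}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Markov process conditioned to stay in a metastable state relaxes to a quasi-stationary distribution. For jump processes on a finite set, Blassel showed that this relaxation is reproduced, uniformly in time, by a surrogate process built from a slow collective variable. The case of diffusions killed at a boundary was left open.
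We first prove non-asymptotic estimates on general state spaces, for closure defects which may be unbounded. Reversibility is not needed, and the spectral gap of the true process is deduced from that of the surrogate.
We then treat fully coupled elliptic slow-fast diffusions with hard killing. If $\varepsilon$ is the ratio of timescales and $\bar\gamma$ the spectral gap of the averaged process, the total variation error at time $T$ is at most of order $\varepsilon(T+1/T)\e^{-(\bar\gamma-C\varepsilon)T}$, times an explicit factor depending on the distance of the initial condition to the boundary. Both the time profile and the boundary factor are sharp. In particular, the optimal rate uniform in the initial condition is $\sqrt\varepsilon$, whereas it is $\varepsilon$ on a finite set.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $X$ be a Markov process, killed at the time $\tau^X$ at which it leaves a metastable state $\cX$. Under general conditions~\cite{CV}, the conditioned law $\eta_T^X=\mathrm{Law}(X_T\mid\tau^X>T)$ converges to a quasi-stationary distribution (QSD) $\nu$. Parallel replica algorithms have to decide when this convergence has occurred~\cite{BLS}, and in high dimension they can only monitor a collective variable $\xi:\cX\to\cZ$. It is therefore useful to know whether $\eta_T^X$ can be recovered from the conditioned law $\eta_T^Z$ of a Markov process $Z$ on $\cZ$.

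\subsection{Coarse-graining of conditioned flows}

Blassel~\cite{Bl} defines such a process, the \emph{canonical model}, by averaging the generator of $X$ over the level sets of $\xi$ with respect to $\nu$. For finite $\cX$, the main estimate of~\cite[Theorem 5]{Bl} is
\begin{equation}\label{eq:source}
\tv(\xi_\star\eta_T^X,\eta_T^Z)\le\frac{\|A\|}{\zeta}\Big(C\e^{-\gamma^XT}+C'T\e^{-(\gamma^X\wedge\gamma^Z)T}\Big).
\end{equation}
Here $\zeta$ is the relaxation rate within level sets, and $\gamma^X,\gamma^Z$ are the spectral gaps. The \emph{closure defect} $A$ is the commutator of the generator with the averaging operator. The constants involve spectral data of both processes. For slow-fast generators with ratio of timescales $\varepsilon$, the bound is $O(\varepsilon)$ uniformly in time~\cite[Corollary 8]{Bl}. The extension to elliptic diffusions killed at a boundary, which molecular dynamics requires, is posed as a problem in~\cite[Section 5]{Bl}.

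\subsection{Challenges for killed diffusions}

For a diffusion, $A$ involves second derivatives, so that $\|A\|=\infty$ in general. Moreover, the survival probability, by which one has to divide, vanishes at the boundary. Finally, the coefficients of $Z$ are defined through the QSD and inherit its boundary layer. Several lines of work bear on these difficulties.
\begin{itemize}
\item[$\circ$]\emph{Effective dynamics.} Without killing, coarse-graining by conditional expectations is quantified for diffusions in~\cite{LL,LLO,DLPSS,HNS} and for Markov chains in~\cite{HiS,HMS}. Our use of a Poincar\'e inequality on level sets comes from this literature. For uniform-in-time averaging, also without killing, see~\cite{XZ}.
\item[$\circ$]\emph{Perturbation of killed processes.} The stability of QSDs in a self-adjoint setting is studied in~\cite{RW}. For Feynman--Kac flows, telescoping sums turn a one-step error into a uniform one~\cite{DM,DMG}. The one-step error is an input of these arguments, and estimating it is our main task.
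\item[$\circ$]\emph{Singular perturbations.} Norm convergence to a compressed operator is studied in~\cite{Gl,KRRS,Ko}, and sharp operator estimates for Dirichlet problems are known in periodic homogenization~\cite{Su}. Boundary layers of strongly anisotropic elliptic equations are analyzed in~\cite{LZ}. These results concern linear problems, without conditioning.
\end{itemize}
To our knowledge, \eqref{eq:source} is the only earlier estimate for the canonical model.

\subsection{Contributions of this work and outline}

\begin{itemize}
\item[$\circ$]We solve the problem of~\cite[Section 5]{Bl} for smooth elliptic slow-fast diffusions, for all times and all initial laws (Theorem~\ref{thm:diffusion}). Two examples give matching lower bounds (Theorem~\ref{thm:sharp}).
\item[$\circ$]We prove a non-asymptotic estimate on general state spaces, with explicit constants, in which the closure defect is only bounded relative to the generator of $Z$ (Theorem~\ref{thm:hilbert}).
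\item[$\circ$]For bounded generators, we sharpen~\eqref{eq:source} itself (Theorem~\ref{thm:bounded}). When the defect is small, no spectral gap has to be assumed for $X$. The term linear in $\|A\|$ is proportional to the initial distance from equilibrium on the level sets.
\end{itemize}
Section~\ref{sec:general} contains the general estimates, Section~\ref{sec:diffusion} the results on diffusions, and Section~\ref{sec:discussion} a discussion of their limits. Theorem~\ref{thm:diffusion} is proved in Appendix~\ref{sec:appendix}.

\section{Coarse-graining of killed Markov processes}\label{sec:general}

\subsection{The killed process and its canonical model}

Let $X$ be a killed Markov process on a standard Borel space $\cX$, with sub-Markovian semigroup $Q^X_t$, generator $\cL^X$ and initial law $\eta_0$. Let $\nu$ be a QSD, so that $\nu Q_t^X=\e^{-\lambda t}\nu$ for some $\lambda\ge0$. We set $\tv(\mu,\mu')=\sup_{|f|\le1}|\mu(f)-\mu'(f)|$.

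Let $\xi:\cX\to\cZ$ be a measurable map to a standard Borel space, and let $(\pi_z)$ be the disintegration of $\nu$ along the \emph{fibers} $\xi^{-1}\{z\}$. We always identify a function $g$ on $\cZ$ with $g\circ\xi$. Then $\Pi f(z)=\pi_z(f)$ defines a projector, and we write $\Pi^\perp=I-\Pi$. A measure $\mu$ on $\cZ$ is lifted to $\cX$ as $\mu\Pi=\int\pi_z\,\mu(\dd z)$.

The canonical model of~\cite[Definition 3]{Bl} is the killed process $Z$ with generator $\cL^Zg=\Pi\cL^Xg$ and initial law $\eta_0^Z=\xi_\star\eta_0$. Since $\nu\Pi=\nu$, the measure $\nu^Z=\xi_\star\nu$ is a QSD of $Z$ with the same rate $\lambda$, and $\nu^Z\Pi=\nu$.

\paragraph{Functional settings.} The norm $\|\cdot\|$ refers to one of two settings.
\begin{itemize}
\item[(U)]$\cL^X$ is a bounded operator on bounded measurable functions, with the supremum norm.
\item[(H)]The norm is that of $L^2(M)$, where $M=M^Z\Pi$ for a probability measure $M^Z$ on $\cZ$. The sub-Markovian semigroups $Q^X$ and $Q^Z$ are strongly continuous on $L^2(M)$ and $L^2(M^Z)$, with $\Dom\cL^Z\subset\Dom\cL^X$ and $\Dom\cL^{Z*}\subset\Dom\cL^{X*}$. The measures $\nu$ and $\eta_0$ have densities in $L^2(M)$.
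\end{itemize}
In both cases $\|f\|\le\|f\|_\infty$ and $\|\Pi\|\le1$. In (H), the projector $\Pi$ is orthogonal. The dual norm on measures is denoted by $\|\cdot\|_*$.

\paragraph{Normalized semigroups.} Set
\[
P_t^X=\e^{\lambda t}Q_t^X,\qquad P_t^Z=\e^{\lambda t}Q_t^Z\Pi,\qquad D_t=P_t^X-P_t^Z.
\]
We call $f$ \emph{centered} if $\nu(f)=0$, and write $\|\cdot\|_0$ for operator norms on centered functions. Since $\nu P_t^X=\nu P_t^Z=\nu$, both semigroups preserve centered functions, and $D_tf$ is centered for every $f$. We say that $Y\in\{X,Z\}$ has a \emph{$(K,\gamma)$-gap}, with $K\ge1$ and $\gamma>0$, if
\begin{equation}\label{eq:gap}
\forall\,t\ge0,\qquad\|P_t^Y\|\le K,\qquad\|P_t^Y\|_0\le K\e^{-\gamma t}.
\end{equation}
Whenever $\|P_t^Y\|_0$ decays exponentially, the principal eigenfunction $h^Y=\lim_{t\to\infty}P_t^Y1$ exists, because $P_s^Y1-1$ is centered.

\subsection{Coarse-graining error}

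We measure the error on the full state space, by $\cE_T=\tv(\eta_T^X,\eta_T^Z\Pi)$. Projection contracts $\tv$ and lifting preserves it. Hence
\begin{equation}\label{eq:controls}
\tv(\xi_\star\eta_T^X,\eta_T^Z)\le\cE_T,\qquad\big|\tv(\eta_T^X,\nu)-\tv(\eta_T^Z,\nu^Z)\big|\le\cE_T,
\end{equation}
so that $\cE_T$ controls both the bias in~\eqref{eq:source} and the diagnostic error of~\cite[Corollary 6]{Bl}. Reducing to a common denominator, we have for bounded $f$
\begin{equation}\label{eq:ratio}
\begin{gathered}
\eta_T^X(f)-\eta_T^Z\Pi(f)=\frac{\eta_0(D_Tf)-\eta_T^Z\Pi(f)\,\eta_0(D_T1)}{\eta_0(P_T^X1)},\\
\eta_T^Z\Pi(f)=\frac{\eta_0(P_T^Zf)}{\eta_0(P_T^Z1)}.
\end{gathered}
\end{equation}
For short times we use this with $|f|\le1$. For long times we first subtract $\nu(f)$, so that $f$ is centered and $|f|\le2$.

Let $m>0$ satisfy $\eta_0(P_T^Y1)\ge m\|\eta_0\|_*$ for both $Y\in\{X,Z\}$. If $h^Y$ is bounded, then $\eta_0(P_T^Y1)\ge\eta_0(h^Y)/\|h^Y\|_\infty$, which gives a choice of $m$ independent of $T$, as in~\cite{Bl}.

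\subsection{Statement of main results}

In setting (H), the two parts of the closure defect are the operators $B=\Pi^\perp\cL^X$ on $\Dom\cL^Z$ and $B'=\Pi^\perp\cL^{X*}$ on $\Dom\cL^{Z*}$. We write $R^Z(s)=(s-\cL^Z)^{-1}$.

\begin{theorem}[Unbounded defects]\label{thm:hilbert}
In setting {\rm(H)}, assume that $Z$ has a $(K,\gamma)$-gap, and that for some $\zeta>0$, $\omega\ge0$ and $a\ge1$,
\begin{align}
\re\langle f,-\cL^Xf\rangle&\ge\zeta\|\Pi^\perp f\|^2-\omega\|f\|^2&&(f\in\Dom\cL^X),\label{eq:S}\\
\|sR^Z(s)\|,\ &\|BR^Z(s)\|,\ \|B'R^Z(s)^*\|\le a&&(\re s>\omega).\label{eq:R}
\end{align}
Set $\tau=(\omega+\lambda+\gamma)^{-1}$, $\beta=50Ka^3/(\zeta\tau^2)$ and $\gamma'=\gamma-\beta$. Then
\begin{itemize}
\item[i)]for $0<T\le\tau$, we have $\cE_T\le100\,a^3/(m\zeta T)$;
\item[ii)]if $\gamma'>0$, then for $T\ge\tau$,
\[
\cE_T\le\frac{2K\beta}{m}\Big(T+\frac{K}{m\gamma'}\Big)\e^{-\gamma'T};
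\]
\item[iii)]if $\gamma'>0$, then for $T\ge\tau$,
\[
\|P_T^X\|_0\le K\e^{-\gamma'T},\qquad\|D_T\|\le\frac{K\beta}{\gamma'},\qquad\|h^X-h^Z\|\le\frac{K\beta}{\gamma'}.
\]
\end{itemize}
\end{theorem}

\begin{theorem}[Bounded defects]\label{thm:bounded}
In setting {\rm(U)}, assume that $Z$ has a $(K,\gamma)$-gap, and that $\|\e^{t\Pi^\perp\cL^X\Pi^\perp}\Pi^\perp\|\le C_\zeta\e^{-\zeta t}$ for all $t\ge0$, with $\zeta>\lambda+\gamma$. Set
\[
A=\cL^X\Pi-\Pi\cL^X,\quad\theta=\frac{C_\zeta\|A\|}{\zeta-\lambda-\gamma},\quad\beta=K\|A\|\theta,\quad\delta_0=\tv(\eta_0,\eta_0^Z\Pi).
\]
Assume either that $\gamma':=\gamma-\beta>0$, or that $X$ also has a $(K,\gamma)$-gap, in which case $\gamma':=\gamma$. Then for all $T\ge0$,
\begin{align}
\tv(\xi_\star\eta_T^X,\eta_T^Z)&\le\frac{2K}m\Big(\beta T+\theta\delta_0+\frac{K(\beta+\gamma\theta\delta_0)}{m\gamma'}\Big)\e^{-\gamma'T},\label{eq:b1}\\
\tv\big(\eta_T^X,(\xi_\star\eta_T^X)\Pi\big)&\le\frac1m\Big(C_\zeta\e^{-(\zeta-\lambda)T}+K\theta(1+\theta)\e^{-\gamma'T}\Big).\label{eq:b2}
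\end{align}
Moreover, $\|\Pi^\perp h^X\|\le K\theta\gamma/\gamma'$ and $\|\Pi h^X-h^Z\|\le K\beta/\gamma'$.
\end{theorem}

We comment on these statements before proving them.
\begin{itemize}
\item[$\circ$]Condition~\eqref{eq:S} is a Poincar\'e inequality on the fibers, where $\omega$ accounts for the lack of invariance of $M$. When $Z$ is an elliptic diffusion, \eqref{eq:R} follows from $H^2$ regularity, even though $B$ and $B'$ have order two. Theorem~\ref{thm:diffusion} verifies all hypotheses for slow-fast diffusions, with $\beta=O(\varepsilon)$.
\item[$\circ$]The bound on $\|D_T\|$ in item iii) compares the two survival probabilities. In item ii), one may thus take $m=\eta_0(P_T^Z1)/\|\eta_0\|_*-K\beta/\gamma'$ if this is positive. The estimate then involves neither the gap nor the eigenfunction of $X$.
\item[$\circ$]For finite $\cX$, the second alternative of Theorem~\ref{thm:bounded} recovers the three items of~\cite[Theorem 5]{Bl}, with the common rate $\gamma=\gamma^X\wedge\gamma^Z$ and different constants. If $\delta_0=0$, the bound~\eqref{eq:b1} is quadratic in $\|A\|$. A smaller bias for such initial laws was seen numerically in~\cite[Section 4.1]{Bl}, but is not captured by~\eqref{eq:source}.
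\end{itemize}

\subsection{Proof of Theorem~\ref{thm:hilbert}}

\subsubsection{Comparison of the semigroups}

The next lemma combines a factorization of Feshbach--Schur type with a Plancherel argument familiar from the Gearhart--Pr\"uss theorem~\cite{HeS}. It uses neither positivity nor the QSD, which will matter in the appendix.

\begin{lemma}\label{lem:window}
Let $\Pi$ be an orthogonal projector in a Hilbert space $H$. Let $\cL^X$ and $\cL^Z$ generate strongly continuous semigroups on $H$ and $\Pi H$, with the domain inclusions of {\rm(H)} and $\cL^Z=\Pi\cL^X$ on $\Dom\cL^Z$. Under~\eqref{eq:S} and~\eqref{eq:R}, for $\re s>\omega$ and $t>0$,
\[
\|(s-\cL^X)^{-1}-R^Z(s)\Pi\|\le\frac{1+a^2}\zeta,\qquad\|Q_t^X-Q_t^Z\Pi\|\le\frac{17a^3\e^{\omega t}}{\zeta t}.
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:S}, both semigroups have norm at most $\e^{\omega t}$. Write $R=(s-\cL^X)^{-1}$, $S=R^Z(s)\Pi$ and $\Delta=R-S$. If $\Pi r=0$ and $f=Rr$, then~\eqref{eq:S} gives
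\[
\zeta\|\Pi^\perp f\|^2\le\re\langle f,(s-\cL^X)f\rangle=\re\langle\Pi^\perp f,r\rangle.
\]
Therefore $\|\Pi^\perp R\Pi^\perp\|\le1/\zeta$.

From $(s-\cL^X)S=\Pi-BS$ we get $\Delta=RU$, where $U=\Pi^\perp+BS$. Testing against $\Dom\cL^Z$ shows that $\cL^{Z*}=\Pi\cL^{X*}$ on $\Dom\cL^{Z*}$. The same computation for the adjoints thus gives $\Delta=V^*R$, where $V=\Pi^\perp+B'S^*$. Both $U$ and $V$ take values in $\Pi^\perp H$ and have norm at most $\sqrt{1+a^2}$. Since $R\Pi^\perp=\Delta\Pi^\perp=V^*R\Pi^\perp$, we obtain
\[
\Delta=V^*(\Pi^\perp R\Pi^\perp)U,
\]
which proves the first estimate.

Let $f,g$ be unit vectors and $s=\sigma+iv$ with $\sigma=\omega+1/t$. The identity
\begin{equation}\label{eq:cube}
R^3-S^3=R\Delta R+\Delta SR+S^2\Delta
\end{equation}
yields
\[
|\langle g,(R^3-S^3)f\rangle|\le\|\Delta\|\big(\|R^*g\|\|Rf\|+\|S\|\|Rf\|+\|S\|\|S^*g\|\big).
\]
By Plancherel's theorem, $\int_\R\|Rf\|^2\dd v=2\pi\int_0^\infty\e^{-2\sigma u}\|Q_u^Xf\|^2\dd u\le\pi t$, and likewise for $R^*g$ and $S^*g$. By~\eqref{eq:R}, $\int_\R\|S\|^2\dd v\le\pi a^2/\sigma\le\pi a^2t$. Hence
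\[
\int_\R|\langle g,(R^3-S^3)f\rangle|\,\dd v\le\pi t\,(1+2a)(1+a^2)/\zeta.
\]
The Laplace transform of $u\mapsto u^2(Q_u^X-Q_u^Z\Pi)$ is $2(R^3-S^3)$. Fourier inversion gives
\begin{equation}\label{eq:inversion}
t^2\langle g,(Q_t^X-Q_t^Z\Pi)f\rangle=\frac1\pi\int_\R\e^{st}\langle g,(R^3-S^3)f\rangle\,\dd v.
\end{equation}
We conclude using $\e^{\sigma t}=\e^{1+\omega t}$ and $\e(1+2a)(1+a^2)\le17a^3$.
\end{proof}

\subsubsection{Propagation to long times}

If $S,D$ are bounded operators and $\|S^j\|\le Kr^j$ for all $j\ge0$, then
\begin{equation}\label{eq:words}
\|(S+D)^j\|\le K(r+K\|D\|)^j.
\end{equation}
Indeed, a term of the expansion with $i$ factors $D$ contains at most $i+1$ powers of $S$.

The second ingredient is a telescoping sum. As in~\cite{Bl}, the decay of the error comes from the fact that local errors are centered. The lemma holds for the $L^2(M)$ norm and for the supremum norm, whether or not $\cL^X$ is bounded.

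\begin{lemma}\label{lem:telescope}
Let $Z$ have a $(K,\gamma)$-gap, and let $t,\beta>0$ and $0<\gamma'\le\gamma$. Assume that $K\e^{\gamma t}\|D_t\|\le\beta t$, and that $\|P_{it}^X\|_0\le K\e^{-\gamma'it}$ for all integers $i\ge0$. Then, for $T=jt$ with $j\ge1$ an integer,
\[
\|D_T\|_0\le K\beta T\e^{-\gamma'T},\qquad\|D_T\|\le K\beta/\gamma'.
\]
\end{lemma}

\begin{proof}
We have $D_T=\sum_{i=0}^{j-1}(P_t^X)^iD_t(P_t^Z)^{j-1-i}$. On centered functions, each term has norm at most $K^2\|D_t\|\e^{-\gamma'(T-t)}\le K\beta t\e^{-\gamma'T}$. On arbitrary functions, the factor $(P_t^X)^i$ still acts on a centered function, so that $\|D_T\|\le K\beta t\sum_{i\ge1}\e^{-\gamma'it}\le K\beta/\gamma'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hilbert}]
For $T\le\tau$, Lemma~\ref{lem:window} gives $\|D_T\|\le50a^3/(\zeta T)$, and~\eqref{eq:ratio} gives $\cE_T\le2\|D_T\|/m$. This is item i).

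For $T\ge\tau$, write $T=jt$ with $t\in[\tau,2\tau]$. Since $\e^x\le\e x^2$ on $[1,2]$,
\[
K\e^{\gamma t}\|D_t\|\le\frac{17Ka^3\e^{t/\tau}}{\zeta t}\le\beta t.
\]
Applying~\eqref{eq:words} on centered functions, we find $\|P_{it}^X\|_0\le K\e^{-\gamma it}(1+\beta t)^i\le K\e^{-\gamma'it}$. Lemma~\ref{lem:telescope} then gives item iii), the bound on $h^X-h^Z$ being the limit of the bound on $D_T1$. Finally, \eqref{eq:ratio} for centered $f$ gives
\[
\cE_T\le\frac2m\|D_T\|_0+\frac{2K\e^{-\gamma T}}{m^2}\|D_T\|,
\]
and item ii) follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bounded}}

\begin{proof}
We use the slow-fast Duhamel splitting of~\cite{Bl}, and close the resulting system with Gr\"onwall's lemma. Set $F=\Pi\cL^X\Pi^\perp=-\Pi A$ and $W_t=\e^{\lambda t}\e^{t\Pi^\perp\cL^X\Pi^\perp}\Pi^\perp$. Then $\nu F=0$, $\|F\|\le\|A\|$, and
\begin{equation}\label{eq:W}
\|A\|\int_0^\infty\e^{\gamma t}\|W_t\|\,\dd t\le\theta.
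\end{equation}
Let $g$ be a function on $\cZ$ with $\|g\|\le1$. Since $\Pi^\perp\cL^X\Pi=A\Pi$, the components $g_t=\Pi P_t^Xg$ and $r_t=\Pi^\perp P_t^Xg$ satisfy
\begin{equation}\label{eq:system}
g_t=P_t^Zg+\int_0^tP_{t-s}^ZFr_s\,\dd s,\qquad r_t=\int_0^tW_{t-s}Ag_s\,\dd s.
\end{equation}

If $g$ is centered, \eqref{eq:W} and~\eqref{eq:system} give $\e^{\gamma t}\|g_t\|\le K+\beta\int_0^t\e^{\gamma s}\|g_s\|\dd s$. Hence $\|g_t\|\le K\e^{-\gamma't}$, by Gr\"onwall's lemma in the first alternative and by assumption in the second. Inserting this in~\eqref{eq:system}, we get
\begin{equation}\label{eq:centered}
\|r_t\|\le K\theta\e^{-\gamma't},\qquad\|g_t-P_t^Zg\|\le K\beta t\e^{-\gamma't}.
\end{equation}

If $g=1$, let $N_t=\sup_{s\le t}\|g_s\|$. Then $\|r_t\|\le\theta N_t$ and $\|g_t-P_t^Z1\|\le\beta N_t/\gamma$, so that $N_t\le K+\beta N_t/\gamma$. In both alternatives $N_t\le K\gamma/\gamma'$, and therefore
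\begin{equation}\label{eq:constant}
\|r_t\|\le K\theta\gamma/\gamma',\qquad\|g_t-P_t^Z1\|\le K\beta/\gamma'.
\end{equation}
Since $\Pi r_T=0$, we have $|\eta_0(D_Tg)|\le\|g_T-P_T^Zg\|+\delta_0\|r_T\|$. Estimate~\eqref{eq:b1} now follows from~\eqref{eq:ratio}, \eqref{eq:centered} and~\eqref{eq:constant}.

Differentiating $s\mapsto P_s^XW_{T-s}$ gives $P_T^X\Pi^\perp=W_T+\int_0^TP_s^XFW_{T-s}\dd s$. The range of $F$ consists of centered functions on $\cZ$, on which $P_s^X$ has norm at most $K(1+\theta)\e^{-\gamma's}$. Thus
\[
\|P_T^X\Pi^\perp\|\le C_\zeta\e^{-(\zeta-\lambda)T}+K\theta(1+\theta)\e^{-\gamma'T}.
\]
This proves~\eqref{eq:b2}, whose left-hand side is $\sup_{|f|\le1}|\eta_T^X(\Pi^\perp f)|$. It also shows that $\|P_T^X\|_0$ decays exponentially, so $h^X$ exists. The last two estimates are the limits of~\eqref{eq:constant}.
\end{proof}

\section{Killed diffusions in the adiabatic limit}\label{sec:diffusion}

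\subsection{Slow-fast diffusions}

Let $\cZ\subset\R^n$ be a bounded connected open set with smooth boundary. Let $\xi:\overline\cX\to\overline\cZ$ be a smooth fiber bundle whose fibers are compact connected manifolds without boundary, and let $\cX=\xi^{-1}(\cZ)$. For instance, $\xi$ may be a non-linear collective variable on a torus, with connected level sets and no critical value in $\overline\cZ$. The process $X$ is killed when $\xi(X)$ reaches $\partial\cZ$, and has generator
\[
\cL^X=\mac+\varepsilon^{-1}\mic.
\]
Both operators have order two and smooth coefficients on $\overline\cX$. The operator $\mic$ differentiates only along the fibers, is elliptic on each fiber, and satisfies $\mic1=0$. The operator $\mac$ is elliptic and satisfies $\mac1\le0$, which allows additional soft killing. It is enough for $\mac+\mic$ to be elliptic, as one sees by replacing $\varepsilon^{-1}$ with $\varepsilon^{-1}-1$. All coefficients may depend on all variables, and no reversibility is assumed.

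By the Krein--Rutman theorem and Hopf's lemma, the QSD has a smooth positive density which vanishes exactly to first order on $\partial\cX$. Hence $\pi_z$ is smooth and positive up to $\partial\cZ$, and $Z$ is a smooth elliptic diffusion killed at $\partial\cZ$. These objects depend on $\varepsilon$, which we omit from the notation.

Let $\mu_z$ be the invariant law of $\mic$ on the fiber of $z$, and set $\bar\Pi f(z)=\mu_z(f)$. The \emph{averaged} generator $\bar\cL g=\bar\Pi\mac g$ does not depend on $\varepsilon$. Denote by $\bar Q_t$ its Dirichlet semigroup and by $(\bar\lambda,\bar\nu,\bar h)$ its principal eigentriplet, with $\bar\nu(1)=\bar\nu(\bar h)=1$. Fix $\bar\gamma>0$ such that
\begin{equation}\label{eq:avgap}
\|\e^{\bar\lambda t}\bar Q_tg-\bar\nu(g)\bar h\|_\infty\le C\e^{-\bar\gamma t}\|g\|_\infty.
\end{equation}
Any positive number below the spectral gap of $\bar\cL$ is admissible, and so is the gap itself if $\bar\cL$ is reversible. Finally, set
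\[
d(z)=\operatorname{dist}(z,\partial\cZ),\qquad\varphi_t=1\wedge\frac d{\sqrt t}.
\]

\subsection{Uniform coarse-graining estimates}

\begin{theorem}\label{thm:diffusion}
There exist $C,\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$, with $\gamma_\varepsilon=\bar\gamma-C\varepsilon$.
\begin{itemize}
\item[i)]For every initial law $\eta_0$ on $\cX$ and every $T>0$,
\begin{equation}\label{eq:main}
\cE_T\le C\varepsilon\Big(T+\frac1T\Big)\e^{-\gamma_\varepsilon T}\,\frac{\eta_0(\varphi_\varepsilon)}{\eta_0(\varphi_{T\wedge1})}.
\end{equation}
\item[ii)]If $\eta_0$ has a density in $C_c^\infty(\cX)$, there is $C(\eta_0)$, independent of $\varepsilon$, such that for every $T\ge0$,
\[
\tv(\xi_\star\eta_T^X,\eta_T^Z)\le C(\eta_0)\,\varepsilon(1+T)\e^{-\gamma_\varepsilon T}.
\]
\item[iii)]If $M^Z$ is the normalized Lebesgue measure, the hypotheses of Theorem~\ref{thm:hilbert} on $X$ and $Z$ hold with $\gamma=\gamma_\varepsilon$, $\zeta\ge1/(C\varepsilon)$ and $K,a,\omega,\lambda\le C$.
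\end{itemize}
\end{theorem}

The proof is given in Appendix~\ref{sec:appendix}. Item ii) is the counterpart of~\eqref{eq:source} for diffusions. Item i) covers Dirac initial laws, and its last factor is bounded as long as $\eta_0(d)$ is bounded below. With no condition on $\eta_0$, we obtain the following diagnostic bound.

\begin{corollary}\label{cor:uniform}
There exist $C,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, $T>0$ and every $\eta_0$,
\[
\big|\tv(\eta_T^X,\nu)-\tv(\eta_T^Z,\nu^Z)\big|\le\cE_T\le C\sqrt\varepsilon\,\big(T+T^{-1/2}\big)\e^{-\gamma_\varepsilon T}.
\]
\end{corollary}

\begin{proof}
For $T\ge\varepsilon$, use~\eqref{eq:controls}, \eqref{eq:main} and $\varphi_\varepsilon\le\sqrt{(T\wedge1)/\varepsilon}\,\varphi_{T\wedge1}$. For $T<\varepsilon$, use $\cE_T\le2$.
\end{proof}

\subsection{Optimality of the estimates}

Let $\T=\R/2\pi\mathbb Z$. In the examples below, $\cX=\cZ\times\T$ and $\xi(z,y)=z$. In the second one, $\cZ$ is identified with a planar annulus.

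\begin{theorem}\label{thm:sharp}
There exist $c,C,\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$.
\begin{itemize}
\item[i)]Let $\cZ=(0,\pi)$ and $\cL^X=(2+\cos y)\partial_z^2+\varepsilon^{-1}\partial_y^2$, for which $\bar\gamma=6$. Start from $z=\pi/3$, with $y$ uniform. For $C\varepsilon\le T\le1/\varepsilon$,
\[
\tv(\xi_\star\eta_T^X,\eta_T^Z)\ge c\,\varepsilon\Big(T+\frac1T\Big)\e^{-6T}.
\]
\item[ii)]Let $\cZ=(0,\pi)\times\T$ and $\cL^X=\partial_{z_1}^2+\partial_{z_2}^2+\cos y\,\partial_{z_1}\partial_{z_2}+\varepsilon^{-1}\partial_y^2$. Start from $(z_1,0,y)$, with $z_1\le c$ and $y\in\{0,\pi\}$. Then
\[
\tv(\xi_\star\eta_1^X,\eta_1^Z)\ge\frac{c\,\varepsilon}{z_1\vee\sqrt\varepsilon}=c\,\varepsilon\,\frac{\eta_0(\varphi_\varepsilon)}{\eta_0(\varphi_1)}.
\]
If $\eta_1^Z$ is replaced by any probability measure which does not depend on the initial value of $y$, this still holds for at least one of the two values.
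\end{itemize}
\end{theorem}

Thus no surrogate process initialized from $\xi(X_0)$ can improve on the rate $\sqrt\varepsilon$ in Corollary~\ref{cor:uniform}.

\begin{proof}
We begin with i). Let $H(q)=-\partial_y^2+q\cos y$ on $L^2(\T)$, with the uniform probability measure. By analytic perturbation theory~\cite{Ka}, its lowest eigenvalue is $\kappa(q)=-q^2/2+O(q^3)$, and its normalized ground state satisfies $\langle\phi_q,1\rangle^2=1+O(q^2)$. Hence $\langle1,\e^{-tH(q)}1\rangle=\e^{-t\kappa(q)}(1+O(q^2))$, uniformly in $t\ge0$. Separation of variables gives
\[
Q_T^X(\sin kz)=\e^{-2k^2T}\sin(kz)\,\e^{-(T/\varepsilon)H(\varepsilon k^2)}1.
\]
The QSD is proportional to $\sin(z)\phi_\varepsilon(y)$, and $\lambda=2+\kappa(\varepsilon)/\varepsilon=2-\varepsilon/2+O(\varepsilon^2)$. Since $\pi_z$ does not depend on $z$, the generator $\cL^Z$ is a multiple of $\partial_z^2$. Its principal eigenvalue is $-\lambda$, so $\cL^Z=\lambda\partial_z^2$.

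For $k$ not divisible by $3$, let $r^X$ and $r^Z$ be the values of $\mu(\sin kz)/\mu(\sin z)$ at $\mu=\xi_\star\eta_T^X$ and $\mu=\eta_T^Z$. Then $|r^Z|=\e^{-\lambda(k^2-1)T}$, and for small $\varepsilon k^2$,
\[
\log\frac{r^X}{r^Z}=\frac{\varepsilon T}2(k^4-k^2)+\varepsilon Tk^4\,O\Big(\varepsilon k^2+\frac\varepsilon T\Big).
\]
Take the smallest such $k\ge\max(2,T^{-1/2})$. If $C$ is large and $\varepsilon_0$ small, this logarithm is bounded and at least $\varepsilon Tk^4/4$ in the stated range of $T$. Thus $|r^X|$ is bounded and $|r^X-r^Z|\ge c\varepsilon(T+1/T)\e^{-6T}$. We conclude with the identity
\[
(\eta_T^Z-\xi_\star\eta_T^X)(\sin kz-r^X\sin z)=(r^Z-r^X)\,\eta_T^Z(\sin z).
\]
The last factor is bounded below, being a positive continuous function of $\lambda T\in[0,\infty]$.

We turn to ii). The QSD is proportional to $\sin z_1$, and $\cL^Z=\partial_{z_1}^2+\partial_{z_2}^2$. For $g=\sin z_1\sin z_2$, we therefore have $\eta_1^Z(g)=0$. Set $\ell=(\varepsilon^{-1}-1)^{1/2}$ and
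\[
b(z_1)=\varepsilon\Big(\cos z_1-\frac{\sinh(\ell(\pi/2-z_1))}{\sinh(\ell\pi/2)}\Big),\qquad w_t=\e^{-2t}\big(g+b(z_1)\cos z_2\cos y\big).
\]
Then $-b''+\ell^2b=\cos z_1$ and $b(0)=b(\pi)=0$, with $\|b\|_\infty\le2\varepsilon$ and $\|b'\|_{L^1}\le4\varepsilon$. A direct computation gives
\[
(\partial_t-\cL^X)w_t=\e^{-2t}b'(z_1)\sin z_2\cos^2y.
\]
The first coordinate of $X$ is an autonomous diffusion with generator $\partial_{z_1}^2$. Its Green function on $(0,\pi)$ is at most $z_1$, and $Q_1^X1\le Cz_1$. Duhamel's formula yields
\[
|Q_1^Xg-w_1|\le Q_1^X|b|+\int_0^\infty Q_s^X|b'|\,\dd s\le C\varepsilon z_1.
\]
At the two starting points, $w_1=\pm\e^{-2}b(z_1)$, and $b(z_1)\ge\varepsilon(\cos z_1-\e^{-\ell z_1})$. Now $1-\e^{-\ell z_1}\ge c\varphi_\varepsilon$, whereas $z_1=(z_1\vee\sqrt\varepsilon)\varphi_\varepsilon$. For small $z_1$ and $\varepsilon$, it follows that $\pm Q_1^Xg\ge c\varepsilon\varphi_\varepsilon$. Dividing by $Q_1^X1$, we get $\pm\eta_1^X(g)\ge c\varepsilon/(z_1\vee\sqrt\varepsilon)$, with opposite signs at the two points. Both claims follow.
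\end{proof}

\section{Discussion and perspectives}\label{sec:discussion}

\begin{itemize}
\item[$\circ$]\emph{Quasi-stationarity diagnostics.} The diagnostic of~\cite{Bl} is trained on low-dimensional killed diffusions. Theorem~\ref{thm:diffusion} justifies this class of surrogates in the adiabatic regime, at the level of conditioned laws. It does not address the finite-particle error. A trajectory enters a state through its boundary, so the loss identified in Theorem~\ref{thm:sharp} concerns natural initial conditions.
\item[$\circ$]\emph{Constants.} The constants in Theorems~\ref{thm:hilbert} and~\ref{thm:bounded} are explicit. Those in Theorem~\ref{thm:diffusion} are not, and may depend on the dimension of the fibers.
\item[$\circ$]\emph{Other dynamics.} We do not treat non-compact fibers, or hypoelliptic diffusions such as the underdamped Langevin dynamics. A kinetic surrogate does not generate an analytic semigroup in general, so a substitute for~\eqref{eq:R} would be needed.
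\end{itemize}

\appendix
\section{Proof of Theorem~\ref{thm:diffusion}}\label{sec:appendix}

We compare both $X$ and $Z$ with the averaged process up to time $1$. For later times we compare them with each other, using that they have the same QSD up to lifting.

The constants $c,C,\varepsilon_0>0$ may change from line to line, and do not depend on $\varepsilon$ or $T$. Let $\dd z$ be the normalized Lebesgue measure on $\cZ$ and $\bar M=\int\mu_z\,\dd z$. The norm $\|\cdot\|_2$ and adjoints refer to $L^2(\bar M)$, unless stated otherwise. We extend $\bar Q_t$ to functions on $\cX$ by $\bar Q_t=\bar Q_t\bar\Pi$. For functions $g$ on $\cZ$, we have $\mic g=\mic^*g=0$ and
\[
\cL^Xg=\sum_{|\alpha|\le2}c_\alpha\partial^\alpha g,\qquad\bar\cL g=\sum_{|\alpha|\le2}(\bar\Pi c_\alpha)\partial^\alpha g,\qquad\cL^Zg=\sum_{|\alpha|\le2}(\Pi c_\alpha)\partial^\alpha g,
\]
where the $c_\alpha$ are smooth on $\overline\cX$ and independent of $\varepsilon$. By elliptic regularity, all generators below and their adjoints have domain $H^2\cap H_0^1$, so the domain inclusions in (H) hold.

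Given bundle coordinates $(z,y)$ from a finite atlas, we call $(z/\sqrt\varepsilon,y)$ \emph{stretched coordinates}. In these coordinates, $\varepsilon\cL^X$ and its adjoint are elliptic with smooth coefficients, uniformly in $\varepsilon$.

\paragraph{Classical estimates.}
Besides the maximum principle and Schauder estimates, we use the following results.
\begin{itemize}
\item[(E1)]For $\re s$ large enough and $G\in\{\bar\cL,\bar\cL^*\}$, the operator $s-G$ maps $H^2\cap H_0^1$ onto $L^2$, and~\cite[Section 3.1]{Lu}
\begin{equation}\label{eq:agmon}
|s|\|g\|_2+|s|^{1/2}\|\nabla g\|_2+\|\nabla^2g\|_2\le C\|(s-G)g\|_2.
\end{equation}
Hardy's inequality $\|g/d\|_2\le C\|\nabla g\|_2$ holds on $H_0^1(\cZ)$ and $H_0^1(\cX)$.
\item[(E2)]For $t\le1$, the kernel of $\bar Q_t$ satisfies $|\nabla_z^j\bar q_t(z,z')|\le Ct^{-(n+j)/2}\e^{-c|z-z'|^2/t}$ for $j\le4$~\cite{EI}. It is also bounded above and below, with different constants, by expressions $C\varphi_t(z)\varphi_t(z')t^{-n/2}\e^{-c|z-z'|^2/t}$~\cite{CKP}. Writing $\bar u$ for the density of $\bar\nu$, it follows that
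\begin{equation}\label{eq:heat}
c\varphi_t\le\bar Q_t1\le C\varphi_t,\qquad\bar Q_t(1/d)\le C\varphi_t/\sqrt t,\qquad\bar h\ge cd,\qquad\bar u\ge cd.
\end{equation}
\item[(E3)]Let $G$ be uniformly elliptic, in non-divergence form, with bounded coefficients and $G1\le0$. Let $U$ be an open set containing the center $0$ of the unit ball $B_1$. If $w$ is a classical solution of $\partial_tw=Gw$ in $(-1,0]\times(B_1\cap U)$ which vanishes continuously on $\partial U$, then $|w(0,0)|\le C\|w\|_{L^2}$. The constant depends only on the dimension and the bounds on $G$. This is the Krylov--Safonov local maximum principle~\cite[Chapter VII]{Li}, applied to the subsolutions $\Phi(w)$ extended by zero, where $\Phi$ is a smooth convex approximation of $|\cdot|$ vanishing near $0$.
\end{itemize}

\paragraph{Comparison with the averaged process.}
We say that a generator $\cM$ is of \emph{type I} if $\cM=\cL^X$. It is of \emph{type II} if it acts on $\cZ$, has smooth coefficients, satisfies $\cM1\le0$, and
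\begin{equation}\label{eq:typeII}
\cM=\bar\cL+\sum_{|\alpha|\le2}v_\alpha\partial^\alpha,\qquad|v_\alpha|\le\frac{C\varepsilon}{d\vee\sqrt\varepsilon}.
\end{equation}
Using only the type I case, we will show afterwards that $\cL^Z$ is of type II.

\begin{proposition}\label{prop:finite}
Let $Q_t$ be the Dirichlet semigroup of a generator of type I or II, and let $E_t=Q_t-\bar Q_t$. For $\varepsilon\le\varepsilon_0$, $C\varepsilon\le T\le1$ and bounded $f$,
\[
|E_Tf|\le C\frac\varepsilon T\,\varphi_\varepsilon\,\|f\|_\infty.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: barriers.} We claim that
\begin{equation}\label{eq:barriers}
\varepsilon Q_\varepsilon1\le\int_0^\varepsilon Q_s1\,\dd s\le C\varepsilon\varphi_\varepsilon,\qquad\int_0^1Q_s(1/d)\,\dd s\le C.
\end{equation}
Let $\tilde d$ be smooth on $\overline\cZ$, positive in $\cZ$, and equal to $d$ near $\partial\cZ$. Functions of $\tilde d$ are annihilated by $\mic$. For concave $\psi\ge0$, we therefore have
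\[
\cM\psi(\tilde d)\le c\psi''(\tilde d)|\nabla\tilde d|^2+C|\psi'(\tilde d)|.
\]
For $\psi(r)=r(2\sqrt\varepsilon-r)$, this is at most $-c$ on $\{d<\sqrt\varepsilon\}$. Start the process in this layer, and let $\sigma$ be the first time it is killed or reaches $\{d=\sqrt\varepsilon\}$. Let $P$ be the probability of the second outcome. Dynkin's formula gives $c\,\mathbb E[\sigma]+\varepsilon P\le2\sqrt\varepsilon\,d$. Since $\int_0^\varepsilon Q_s1\,\dd s\le\mathbb E[\sigma]+\varepsilon P$, the first claim follows. It is trivial outside the layer.

For $\psi(r)=r\log(\e\|\tilde d\|_\infty/r)$, we get $\cM\psi(\tilde d)\le C-c/d$. As $\psi(\tilde d)$ is bounded and nonnegative, Dynkin's formula, localized to compact subsets, gives the second claim.

\emph{Step 2: weighted $L^2$ estimate.} Let $k=n+2$ and $I=[T/(4k),T]$, and assume $\varepsilon\le T/(4k)$. Following the method of exponential weights~\cite{Da}, set
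\[
\rho(z)=T^{-n/4}\exp\Big(-\sqrt{1+|z-z_0|^2/T}\Big),\qquad[f]=\sup_{z_0\in\cZ}\|\rho f\|_2.
\]
Then $[f]\le C\|f\|_\infty$. By (E2) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:smoothing}
\|\nabla^j\bar Q_tf\|_\infty\le CT^{-j/2}[f]\qquad(t\in I,\ j\le4).
\end{equation}
We claim that
\begin{equation}\label{eq:L2}
[E_tf]\le C\frac\varepsilon T[f]\qquad(t\in I).
\end{equation}
Write $G^\rho=\rho G\rho^{-1}$ for any operator $G$. It suffices to bound the norm of $E_t^\rho$ on $L^2$, uniformly in $z_0$. We have $\mic^\rho=\mic$. For $G\in\{\mac,\bar\cL\}$, the operator $G^\rho-G$ and its adjoint map $f$ to a function bounded pointwise by $C(T^{-1/2}|\nabla f|+T^{-1}|f|)$. By a Neumann series, \eqref{eq:agmon} holds for $\bar\cL^\rho$ and its adjoint when $\re s\ge\omega:=C/T$.

For type I, we apply Lemma~\ref{lem:window} to $\cM^\rho$, $\bar\cL^\rho$ and the projector $\bar\Pi$. The invariance of $\mu_z$ and the Poincar\'e inequality on the fibers, uniform in $z$ by compactness, give $\re\langle f,-\mic f\rangle\ge c\|f-\bar\Pi f\|_2^2$. G\aa rding's inequality gives $\re\langle f,-\mac^\rho f\rangle\ge-CT^{-1}\|f\|_2^2$. So~\eqref{eq:S} holds with $\zeta=c/\varepsilon$ and $\omega=C/T$. The defects do not involve $\mic$, and satisfy
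\[
\|Bg\|_2+\|B'g\|_2\le C\|g\|_{2,T},\qquad\|g\|_{2,T}:=\|\nabla^2g\|_2+T^{-1/2}\|\nabla g\|_2+T^{-1}\|g\|_2.
\]
By~\eqref{eq:agmon}, condition~\eqref{eq:R} holds with $a\le C$, and~\eqref{eq:L2} follows.

For type II, let $V=\cM^\rho-\bar\cL^\rho$. By~\eqref{eq:typeII},
\[
\|Vg\|_2\le C\sqrt\varepsilon\|g\|_{2,T},\qquad\|d\,Vg\|_2\le C\varepsilon\|g\|_{2,T}.
\]
By the first bound, \eqref{eq:agmon} also holds for $\cM^\rho$. In particular, both semigroups are analytic, with norm at most $C\e^{\omega t}$. Let $R$ and $S$ be the resolvents of $\cM^\rho$ and $\bar\cL^\rho$. Hardy's inequality gives $\|d^{-1}S^*\|\le C$, so that
\begin{equation}\label{eq:resII}
\|R-S\|=\|SVR\|\le\|d^{-1}S^*\|\,\|d\,VR\|\le C\varepsilon.
\end{equation}
By~\eqref{eq:cube}, $\|R^3-S^3\|\le C\varepsilon/|s|^2$. The inversion formula~\eqref{eq:inversion} on the line $\re s=2\omega$ gives $t^2\|E_t^\rho\|\le C\varepsilon T$, which proves~\eqref{eq:L2}.

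\emph{Step 3: smooth data.} We claim that, for $s,t\in I$ with $s+t\le T$,
\begin{equation}\label{eq:smoothdata}
\|E_t\bar Q_sf\|_\infty\le C\frac\varepsilon T[f].
\end{equation}
Let $g_r=\bar Q_{s+r}f$, so that $E_t\bar Q_sf=Q_tg_0-g_t$. For type II, this equals $\int_0^tQ_{t-r}(\cM-\bar\cL)g_r\,\dd r$. By~\eqref{eq:typeII} and~\eqref{eq:smoothing}, $|(\cM-\bar\cL)g_r|\le C\varepsilon[f]/(Td)$, and we conclude with~\eqref{eq:barriers}.

For type I, we use the usual correctors~\cite{BLP}. By the Fredholm alternative on each fiber, there are smooth functions $\chi_\alpha$ with $\mic\chi_\alpha=\bar\Pi c_\alpha-c_\alpha$ and $\bar\Pi\chi_\alpha=0$. Setting $w_r=\varepsilon\sum_\alpha\chi_\alpha\partial^\alpha g_r$, we have
\[
(\partial_r-\cL^X)(g_r+w_r-Q_rg_0)=(\partial_r-\mac)w_r.
\]
By~\eqref{eq:smoothing}, the right-hand side is bounded by $C\varepsilon T^{-2}[f]$, and $|w_r|\le C\varepsilon T^{-1}[f]$. On the parabolic boundary, $g_r+w_r-Q_rg_0=w_r$. The maximum principle gives~\eqref{eq:smoothdata}.

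\emph{Step 4: from $L^2$ to $L^\infty$.} Let $N(t)=\sup\{\|E_tf\|_\infty:[f]\le1\}$. By~\eqref{eq:smoothing} and~\eqref{eq:L2}, $[Q_tf]\le C[f]$ on $I$. For $s\in[T/(2k),T]$, apply (E3) in stretched coordinates, with time $t/\varepsilon$, on the interval $[s-\varepsilon,s]\subset I$. This gives $\|Q_sf\|_\infty^2\le C\varepsilon^{-n/2}T^{n/2}[f]^2$, and so
\[
N(s)\le C(T/\varepsilon)^{n/4}.
\]
This rough bound improves under composition. Indeed, $E_{t+s}=E_tE_s+E_t\bar Q_s+\bar Q_tE_s$, and~\eqref{eq:smoothing}, \eqref{eq:L2}, \eqref{eq:smoothdata} give
\[
N(t+s)\le C\frac\varepsilon T\big(N(t)+1\big)\qquad(s,t\in I,\ s+t\le T).
\]
For $t\in[T/2,T]$, we iterate this inequality $k-1$ times with $s=t/k$. Since $k-1-n/4\ge1$, we obtain $N(t)\le C\varepsilon/T$.

\emph{Step 5: the boundary factor.} Let $\|f\|_\infty\le1$. Duhamel's formula reads
\[
E_Tf=Q_\varepsilon E_{T-\varepsilon}f+\int_0^\varepsilon Q_s(\cM-\bar\cL)\bar Q_{T-s}f\,\dd s.
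\]
We have $|E_{T-\varepsilon}f|\le C\varepsilon/T$ by Step 4, and $|(\cM-\bar\cL)\bar Q_{T-s}f|\le C/T$ by~\eqref{eq:smoothing}. The first estimate in~\eqref{eq:barriers} concludes the proof.
\end{proof}

\paragraph{Principal eigenelements.}
Let $\cM$ be of type I or II, and work in the supremum norm. By~\eqref{eq:avgap}, $\bar Q_1$ has the simple eigenvalue $\e^{-\bar\lambda}$, with projector $\bar{\mathsf P}f=\bar\nu(\bar\Pi f)\bar h$, and the rest of its spectrum lies in a strictly smaller disc. Moreover, $\|E_1\|\le C\varepsilon$. By perturbation theory for isolated eigenvalues~\cite[Section IV.3]{Ka}, $Q_1$ has a simple dominant eigenvalue near $\e^{-\bar\lambda}$. This is its principal eigenvalue $\e^{-\lambda}$, and its projector $\mathsf P$ satisfies $|\lambda-\bar\lambda|+\|\mathsf P-\bar{\mathsf P}\|\le C\varepsilon$. From
\[
\mathsf P-\bar{\mathsf P}=\e^\lambda E_1\mathsf P+\bar Q_1(\e^\lambda\mathsf P-\e^{\bar\lambda}\bar{\mathsf P}),
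\]
Proposition~\ref{prop:finite} and~\eqref{eq:heat}, we get the pointwise bound
\begin{equation}\label{eq:projector}
|(\mathsf P-\bar{\mathsf P})f|\le C\varepsilon\varphi_\varepsilon\|f\|_\infty=\frac{C\varepsilon\,d}{d\vee\sqrt\varepsilon}\|f\|_\infty.
\end{equation}
In particular, $h=\mathsf P1$ satisfies $cd\le h\le C$, and therefore
\begin{equation}\label{eq:survival}
\e^{\lambda t}Q_t1\ge h/\|h\|_\infty\ge c\varphi_1\qquad(t\ge0).
\end{equation}
Next, apply~\eqref{eq:words} with $S=\e^{\bar\lambda}\bar Q_1-\bar{\mathsf P}$, $S+D=\e^\lambda Q_1-\mathsf P$ and $r=\e^{-\bar\gamma}$. For integer times, and then for all times, this gives
\begin{equation}\label{eq:uniformgap}
\|\e^{\lambda t}Q_t-\mathsf P\|\le C\e^{-\gamma_\varepsilon t},\qquad\gamma_\varepsilon=\bar\gamma-C\varepsilon.
\end{equation}

\paragraph{The canonical model is of type II.}
The operator $\mic^*$ satisfies the same assumptions as $\mic$, with the same laws $\mu_z$. For a large constant $C_1$, the operator $\mac^*-C_1$ satisfies those of $\mac$, and its average is $\bar\cL^*-C_1$. We may thus apply the type I case of~\eqref{eq:projector} to $\cL^{X*}-C_1$, with $f=\bar u$. We find that a multiple $u$ of $\dd\nu/\dd\bar M$ satisfies $|u-\bar u|\le C\varepsilon\varphi_\varepsilon$. Since $\bar u\ge cd$, the density $p=u/\bar\Pi u$ of $\pi_z$ with respect to $\mu_z$ satisfies
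\begin{equation}\label{eq:fibers}
|p-1|\le\frac{C\varepsilon}{d\vee\sqrt\varepsilon}.
\end{equation}
As $\Pi c_\alpha-\bar\Pi c_\alpha=\bar\Pi((p-1)c_\alpha)$, the generator $\cL^Z$ is of type II. Hence Proposition~\ref{prop:finite}, \eqref{eq:survival} and~\eqref{eq:uniformgap} apply to both $X$ and $Z$. In particular, both processes have a $(C,\gamma_\varepsilon)$-gap in the supremum norm.

\paragraph{Proof of item i).}
Let $C_0$ be a large constant. For $T\le C_0\varepsilon$, we have $\varphi_\varepsilon\ge(1\wedge\sqrt{T/\varepsilon})\varphi_T$. The right-hand side of~\eqref{eq:main} then exceeds $2$ if $C$ is large, and there is nothing to prove.

For $C_0\varepsilon\le T\le1$ and $|f|\le1$, write
\[
Q_T^Xf-Q_T^Z\Pi f=(Q_T^X-\bar Q_T)f+\bar Q_T(\bar\Pi-\Pi)f-(Q_T^Z-\bar Q_T)\Pi f.
\]
By~\eqref{eq:fibers} and~\eqref{eq:heat}, the middle term is bounded by $C\varepsilon\bar Q_T(1/d)\le C\varepsilon\varphi_T/\sqrt T$. Proposition~\ref{prop:finite} handles the other two terms, and we obtain
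\begin{equation}\label{eq:short}
|D_Tf|\le C\frac\varepsilon T\varphi_\varepsilon.
\end{equation}
Since $\varepsilon\varphi_\varepsilon/T\le\sqrt{\varepsilon/T}\,\varphi_T$, Proposition~\ref{prop:finite} and~\eqref{eq:heat} also give $c\varphi_T\le P_T^Y1\le C\varphi_T$ for $Y\in\{X,Z\}$, if $C_0$ is large enough. In this range of $T$, estimate~\eqref{eq:main} follows from~\eqref{eq:ratio}.

Every $T\ge1/2$ is an integer multiple of some $t\in[1/2,1]$. By~\eqref{eq:short} and Lemma~\ref{lem:telescope}, we get $\|D_T\|_0\le C\varepsilon T\e^{-\gamma_\varepsilon T}$ and $\|D_T\|\le C\varepsilon$. For $T\ge1$, we recover the boundary factor from
\[
D_T=D_{1/2}P_{T-1/2}^Z+P_{1/2}^XD_{T-1/2},
\]
using~\eqref{eq:short} and $P_{1/2}^Y1\le C\varphi_1\le C\varphi_\varepsilon$. For centered $f$ with $|f|\le2$, we thus have
\[
|D_Tf|\le C\varepsilon T\e^{-\gamma_\varepsilon T}\varphi_\varepsilon,\qquad|D_T1|\le C\varepsilon\varphi_\varepsilon,\qquad|P_T^Zf|\le C\e^{-\gamma_\varepsilon T}\varphi_1.
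\]
Inserting these bounds and~\eqref{eq:survival} in~\eqref{eq:ratio} proves~\eqref{eq:main} for $T\ge1$.

\paragraph{Proof of item ii).}
In this paragraph, constants may depend on $u_0=\dd\eta_0/\dd\bar M$. The case $T\ge1$ follows from item i). For $T\le1$, by~\eqref{eq:ratio} and~\eqref{eq:survival}, it suffices to prove
\begin{equation}\label{eq:goal}
\|\bar\Pi Q_T^{X*}u_0-Q_T^{Z*}g\|_2\le C\varepsilon,\qquad g=\bar\Pi u_0\in C_c^\infty(\cZ).
\end{equation}
Let $Q\in\{Q^X,Q^Z\}$. Let $R$ and $S$ be the resolvents of $Q^*$ and $\bar Q^*$ at a fixed large $s$, the latter composed with $\bar\Pi$, and let $\Delta=R-S$. Step 2, with $\rho=1$ and $T=1$, shows that $\|\Delta\|\le C\varepsilon$ and that the semigroups are uniformly bounded on $L^2$ up to time $1$. Differentiating $r\mapsto Q_{T-r}^*R\bar Q_r^*S$, as in the proof of the Trotter--Kato theorem~\cite[Section 3.4]{Pa}, gives the first of the identities
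\[
RE_T^*S=\int_0^TQ_{T-r}^*\Delta\bar Q_r^*\,\dd r,\qquad E_T^*S=RE_T^*-Q_T^*\Delta+\Delta\bar Q_T^*.
\]
The second is algebraic. Together they give $\|E_T^*S^2\|\le C\varepsilon$. Since $g=S^2(s-\bar\cL^*)^2g$, we obtain $\|Q_T^{X*}g-Q_T^{Z*}g\|_2\le C\varepsilon$.

It remains to treat $r_0=u_0-g$. The function $r_t=\e^{t\mic^*/\varepsilon}r_0$ is smooth, vanishes near $\partial\cX$, and satisfies $\bar\Pi r_t=0$. Moreover, $\|r_t\|_{H^2}\le C\e^{-ct/\varepsilon}$. This follows from the spectral gap and parabolic regularity on the fibers, applied successively to $r_t$ and its $z$-derivatives: the source term and the fiber mean of each derivative are controlled by derivatives of lower order in $z$. Duhamel's formula gives
\[
Q_T^{X*}r_0-r_T=\int_0^TQ_{T-t}^{X*}\mac^*r_t\,\dd t.
\]
Hence $\|\bar\Pi Q_T^{X*}r_0\|_2\le C\varepsilon$, which proves~\eqref{eq:goal}.

\paragraph{Proof of item iii).}
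We first differentiate the estimate~\eqref{eq:fibers}. The function $v=u-\bar u$ is $O(\varepsilon)$, vanishes on $\partial\cX$, and solves
\[
\varepsilon(\cL^{X*}+\lambda)v=-\varepsilon(\mac^*+\lambda)\bar u.
\]
By Schauder estimates up to the boundary, its derivatives of order at most three in stretched coordinates are $O(\varepsilon)$. Recall that $\bar u/\tilde d$ is smooth and positive on $\overline\cZ$. By Taylor's formula in the normal direction where $d\le\sqrt\varepsilon$, and by the Leibniz rule elsewhere, the stretched derivatives of $v/\bar u$ of order at most two are $O(\varepsilon/(d\vee\sqrt\varepsilon))$. The same holds for $p-1$, since $p=(1+v/\bar u)/(1+\bar\Pi(v/\bar u))$. In the original coordinates,
\begin{equation}\label{eq:derivatives}
|p-1|\le C\sqrt\varepsilon,\qquad|\nabla p|\le C,\qquad|\nabla^2p|+\varepsilon^{-1}|\mic^*p|\le C/d.
\end{equation}

We now work in $L^2(M)$, where $M=p\bar M$. For real $f\in H^2\cap H_0^1$, integration by parts gives
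\[
\langle f,-\cL^Xf\rangle_M\ge c\int\big(|\nabla f|^2+\varepsilon^{-1}|\nabla_yf|^2\big)\dd M-\frac12\int f^2\,\cL^{X*}p\,\dd\bar M,
\]
where $\nabla_y$ is the gradient along the fibers. By~\eqref{eq:derivatives} and Hardy's inequality, the last integral is at most $C\|f\|_2\|\nabla f\|_2$. The measures $\pi_z$ satisfy a uniform Poincar\'e inequality, because $1/2\le p\le2$. This proves~\eqref{eq:S}, with $\zeta=c/\varepsilon$ and $\omega=C$.

The adjoint of $\cL^X$ in $L^2(M)$ maps a function $g$ on $\cZ$ to $p^{-1}\big(\varepsilon^{-1}g\,\mic^*p+\mac^*(pg)\big)$. Using~\eqref{eq:derivatives} and Hardy's inequality again, we have for $g\in H^2\cap H_0^1$
\begin{gather*}
\|Bg\|+\|B'g\|\le C\|g\|_{H^2},\\
\|(\cL^Z-\bar\cL)g\|+\|(\cL^{Z*}-\bar\cL^*)g\|\le C\sqrt\varepsilon\|g\|_{H^2}+C\|g\|_{H^1}.
\end{gather*}
After increasing $\omega$, a Neumann series extends~\eqref{eq:agmon} to $\cL^Z$ and $\cL^{Z*}$. This proves~\eqref{eq:R} with $a\le C$.

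Finally, $Q_t^Z$ is uniformly bounded on $L^2$ for $t\le1$, by~\eqref{eq:S}. By Step 4 and~\eqref{eq:smoothing} with $T=1$, the operator $Q_1^Z$ is uniformly bounded from $L^2$ to $L^\infty$. The $(C,\gamma_\varepsilon)$-gap of $Z$ therefore passes from the supremum norm to $L^2(M)$. This completes the proof of Theorem~\ref{thm:diffusion}.\qed

\end{document}
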